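\documentclass[reqno]{amsart}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\e}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\hold}{\mathcal{H}_h}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title[Limits of the Step-Size Advantage]{Limits of the Step-Size Advantage of Sampled-Data Filtered-$x$ Steepest Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sampled-data filtered-$x$ algorithm of Nagahara, Hamaguchi and Yamamoto is based on the energy of a continuous-time error. In their simulation it tolerated step sizes about $1.8$ times as large as the conventional algorithm did. We determine how large the corresponding factor can be for steepest descent. Over real, stable, strictly proper rational secondary paths of order $\nu\ne2$, its supremum is exactly $\max\{\nu^2,(\nu+1)(\nu+2)/2\}$. For $\nu=2$ it lies between $4$ and $6$. The proof rests on a two-point inequality for exponential sums that accounts for their damping. We also show that, for such paths with poles in a fixed disk and unrestricted zeros, order $\nu^2$ error samples per period are necessary and sufficient to guarantee a stable step size under their fast-sampling approximation of the gradient.
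\end{abstract}

\maketitle

\section{Introduction}
In \emph{active noise control} (ANC), a digital filter drives a loudspeaker whose sound cancels an unwanted noise~\cite{EllNel}. The filter is commonly tuned by the \emph{filtered-$x$ algorithm}~\cite{Mor}, a gradient method that uses a model of the secondary path from the loudspeaker to the error microphone. The step size of this method is limited by stability.

The conventional design considers the error only at the sampling instants. Nagahara, Hamaguchi and Yamamoto~\cite{NHY} used \emph{lifting}~\cite{Yam,CheFra} to work with its continuous-time energy. They proved a step-size condition for steepest descent, proposed an LMS-type recursion, and approximated its integrals from $L$ error samples per period. In their simulation the usable interval of step sizes became about $1.8$ times wider.

This article asks how far such a widening can go. We study steepest descent, for which both stability intervals are given exactly by eigenvalues. The question then becomes a basic one about sampled-data systems: by what factor can the sampled output energy of a stable system behind a zero-order hold exceed its true output energy?

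Between sampling instants, the output of a path of order $\nu$ is an exponential sum with $r=\nu+1$ nongrowing terms. K\'os~\cite{Kos} proved $|v(1)|\le 2r\|v\|_{L^2[0,1]}$ for such sums. Denisov~\cite{Den} and Erd\'elyi~\cite{Erd} lowered the constant to $\pi r/2$, which bounds our factor by $\pi^2(\nu+1)^2/4$. Erd\'elyi also obtained the constant $r$ for real exponents and conjectured it for complex ones. Related one-point bounds appear as leverage scores in~\cite{EMM}.

A one-point bound does not settle our question, since even the constant $r$ gives only $(\nu+1)^2$. The output of a strictly proper path is continuous, so a large sample costs energy on both sides of the sampling instant. The cost on the later side depends on the damping. We therefore prove a \emph{two-point inequality}, which controls both endpoint values jointly and in terms of the damping. It contains the one-point bound with constant $r$, a special case for which we claim no priority.

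For real, stable, strictly proper rational paths, the result is a bound that moves from $(\nu+1)(\nu+2)/2$ to $\nu^2$ as the total damping increases. Matching examples give the exact supremum for every $\nu\ne2$:
\[
\begin{array}{c|ccccc}
\text{order } \nu&1&2&3&4&\nu\ge5\\ \hline
\text{supremum of the factor}&3&\text{in }[4,6]&10&16&\nu^2
\end{array}
\]

We then examine the approximation method of~\cite{NHY}. Fast-sampling approximations are known to converge for a fixed system~\cite{YMA}. On the other hand, polynomials of degree $\nu$ are uniformly controlled by equally spaced samples only when there are order $\nu^2$ of them~\cite{CopRiv}. We show that this quadratic scale decides, in the worst case over paths with bounded poles, whether the approximated steepest descent has any stable step size.

Section~\ref{sec:problem} states the problem. Section~\ref{sec:main} gives the two-point inequality, the upper bound and the extremal paths. Section~\ref{sec:approx} treats the approximation method, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:conc} lists what remains open. Two lemmas are proved in the appendices.

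\subsection*{Notation}
\begin{description}
\item[$\langle v,w\rangle$, $\|v\|$] the inner product $\int_0^1v\overline w\,\dd t$ and its norm.
\item[$\|w\|_2$] the norm of $L^2[0,\infty)$.
\item[$D$] differentiation with respect to $t$.
\item[$E(z_1,\dots,z_r)$] the complex solution space of $\prod_i(D-z_i)v=0$.
\item[$\hold$] the zero-order hold with period $h$.
\item[$M^\top$, $M^*$] transpose and adjoint.
\item[$M_1\le M_2$] $M_2-M_1$ is positive semidefinite.
\end{description}

\section{Problem Formulation}
\label{sec:problem}
We use the ANC model of~\cite{NHY}. A noise $x$ passes through the primary path and arrives at the microphone as $d$. Its samples $x_\dd[n]=x(nh)$ enter an FIR filter with coefficients $\vc\alpha\in\mathbb R^N$, followed by $\hold$ and the secondary path $F(s)$. All systems start at rest. Put
\[
u:=F\hold x_\dd,\qquad
\vc u(t):=[u(t),u(t-h),\dots,u(t-(N-1)h)]^\top .
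\]
The error is $e=d-\vc u^\top\vc\alpha$.

\begin{assumption}
\label{as}
Throughout the article:
\begin{enumerate}
\item $F$ is a real, strictly proper rational function of order $\nu\ge1$, and its poles $p_1,\dots,p_\nu$ have negative real parts.
\item $x$ and $d$ are causal and square integrable, the samples taken of them are square summable, and $x_\dd\ne0$.
\end{enumerate}
\end{assumption}

The sampled-data cost $J=\int_0^\infty e(t)^2\dd t$ and the conventional cost $J_\dd=h\sum_{n\ge0}e(nh)^2$ have the quadratic parts
\[
\Phi:=\int_0^\infty\vc u(t)\vc u(t)^\top\dd t,\qquad
\Phi_\dd:=h\sum_{n=0}^\infty\vc u(nh)\vc u(nh)^\top .
\]
The factor $h$ puts the two costs, and hence their step sizes, on the same scale. Steepest descent for $J$ is
\[
\vc\alpha[n+1]=\vc\alpha[n]+\mu(\vc\beta-\Phi\vc\alpha[n]),\qquad
\vc\beta:=\int_0^\infty d(t)\vc u(t)\dd t .
\]
Distinct shifts of a nonzero causal signal are linearly independent, so $\Phi>0$. The iteration thus converges to the Wiener solution $\Phi^{-1}\vc\beta$ from every initial vector if and only if $0<\mu<2/\lmax(\Phi)$. The same reasoning applies to $J_\dd$ unless $\Phi_\dd=0$. The ratio of the lengths of the two intervals is the \emph{widening factor}
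\[
W:=\lmax(\Phi_\dd)/\lmax(\Phi).
\]

\begin{problem}
Given $\nu$, $N$ and $h$, find the supremum $C(\nu)$ of $W$ over all paths and noises satisfying Assumption~\ref{as}.
\end{problem}

The value $1.8$ in~\cite{NHY} was measured on the LMS-type recursion, with a threshold on the error norm. The factor $W$ is its counterpart for steepest descent, and we make no assertion about that experiment.

We call $\sigma:=-h\sum_i\re p_i$ the \emph{total damping} of $F$. Rescaling time replaces $p_i$ by $hp_i$ and divides both matrices by $h$, so all proofs take $h=1$.

\section{Step-Size Range of the Sampled-Data Algorithm}
\label{sec:main}

\subsection{Two-Point Inequality}
Let $E=E(z_1,\dots,z_r)$, where $\sigma_i:=-\re z_i\ge0$, and write $\sigma=\sum_i\sigma_i$. Let $f,g\in E$ represent the endpoint values, so that $\langle v,f\rangle=v(0)$ and $\langle v,g\rangle=v(1)$ for $v\in E$. Define
\[
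k_0:=\|f\|^2,\qquad k_1:=\|g\|^2,\qquad a:=\langle f,g\rangle=f(1).
\]
The space $E$ is invariant under $D$. Integrating by parts and then taking the trace on $E$ gives
\begin{equation}
D+D^*=gg^*-ff^*,\qquad k_0=k_1+2\sigma .
\label{eq:trace}
\end{equation}
For $b>0$ let $\chi_b(s):=\sqrt{b^2+s^2}-s$. This is the positive root $y$ of $y(y+2s)=b^2$.

\begin{lemma}
\label{lem:kernel}
For any ordering of the exponents, $X_r:=\sum_{i=1}^r\chi_{2i-1}(\sigma_i)\le r^2$ satisfies
\[
\mathrm{(A}_r)\quad k_1\le X_r,\qquad\qquad
\mathrm{(B}_r)\quad k_1+|a|\le X_r+r .
\]
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:kernel}. \hfill$\square$

\begin{theorem}[Two-point inequality]
\label{thm:two}
Suppose $\re z_i\le0$ for all $i$, and put $X:=(r-1)^2+\chi_{2r-1}(\sigma)$. For all $v\in E$ and $\xi,\eta\in\mathbb C$,
\begin{equation}
|\xi v(0)+\eta v(1)|^2\le
\bigl[(X+2\sigma)|\xi|^2+2r|\xi\eta|+X|\eta|^2\bigr]\|v\|^2 .
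\label{eq:two}
\end{equation}
\end{theorem}
\noindent{\bf Proof:}
By the Cauchy--Schwarz inequality and \eqref{eq:trace}, the left side is at most $\|v\|^2$ times
\[
k_0|\xi|^2+2|a||\xi\eta|+k_1|\eta|^2
=(|\xi|-|\eta|)^2k_1+2|\xi\eta|(k_1+|a|)+2\sigma|\xi|^2 .
\]
Lemma~\ref{lem:kernel} now gives \eqref{eq:two} with $X_r$ in place of $X$. It remains to show $X_r\le X$ for the ordering $\sigma_1\le\dots\le\sigma_r$.

Let $b_i=2i-1$, $\gamma_i=\sqrt{b_i^2+\sigma_i^2}-b_i$ and $\gamma=\sum_i\gamma_i$. Write $\sigma_i=\sinh t_i$, so that $\gamma_i\le\cosh t_i-1$. For $i<l$ we have $\tanh(t_i/2)\le\tanh(t_l/2)$, and hence
\[
\gamma_i(\gamma_l+2)\le(\cosh t_i-1)(\cosh t_l+1)\le\sigma_i\sigma_l .
\]
Since $\gamma_i^2+2b_i\gamma_i=\sigma_i^2$ and $b_r-b_i=2(r-i)$,
\[
\gamma^2+2b_r\gamma=\sum_i\sigma_i^2+2\sum_{i<l}\gamma_i(\gamma_l+2)\le\sigma^2 .
\]
Therefore $X_r=r^2+\gamma-\sigma\le r^2-b_r+\chi_{b_r}(\sigma)=X$. \hfill$\square$

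\subsection{Upper Bound}
Put $\Gamma(1,\sigma):=3$. For $\nu\ge2$, put
\begin{equation}
\begin{split}
\Gamma(\nu,\sigma)&:=\kappa\,\frac{(\nu+1)(\nu+2)}2+(1-\kappa)\,\nu^2,\\
\kappa&:=\frac{\nu(\nu+1)}{\nu^2-\nu-1+\sqrt{(2\nu+1)^2+\sigma^2}} .
\end{split}
\label{eq:Gamma}
\end{equation}
The weight $\kappa$ decreases from $1$ to $0$ as $\sigma$ increases from $0$ to $\infty$. Neither the zeros of $F$ nor its resonance frequencies enter $\Gamma$.

\begin{theorem}[Sampled energy]
\label{thm:upper}
Let $F$ satisfy Assumption~\ref{as} and have total damping $\sigma$. The output $w$ of $F\hold$ for any square summable input satisfies
\begin{equation}
h\sum_{n=0}^\infty w(nh)^2\le\Gamma(\nu,\sigma)\int_0^\infty w(t)^2\dd t .
\label{eq:energy}
\end{equation}
Consequently $\Phi_\dd\le\Gamma(\nu,\sigma)\Phi$ and $W\le\Gamma(\nu,\sigma)$.
\end{theorem}
\noindent{\bf Proof:}
Let $E=E(0,p_1,\dots,p_\nu)$ and $r=\nu+1$. We first show that
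\begin{equation}
|v(0)|^2\le\Gamma(\nu,\sigma)\|v\|^2\quad\text{if } v\in E \text{ and } |v(0)|=|v(1)| .
\label{eq:bloch}
\end{equation}
In \eqref{eq:two} take $|\xi|=\theta\in[0,1]$ and $|\eta|=1-\theta$, with phases that align the two terms. With $y:=X-r$ we get
\[
|v(0)|^2\le\bigl[r+\theta^2(y+2\sigma)+(1-\theta)^2y\bigr]\|v\|^2 .
\]
If $y<0$, then $\nu=1$, and $\theta=0$ proves \eqref{eq:bloch}. Otherwise take $\theta=y/(2y+2\sigma)$. The bracket becomes
\begin{equation}
r+H(y),\qquad H(y):=\frac{y(y+2\sigma)}{2(y+\sigma)} .
\label{eq:H}
\end{equation}
Put $b=2\nu+1$ and $c=\nu^2-\nu-1$. Then $y+\sigma=c+\sqrt{b^2+\sigma^2}$, and so
\[
r+H(y)=\nu^2+\frac{(b-c)(b+c)}{2(y+\sigma)}
=\nu^2+\kappa\,\frac{2+3\nu-\nu^2}{2}.
\]
This is the convex combination in \eqref{eq:Gamma}, and it is at most $3$ when $\nu=1$. Thus \eqref{eq:bloch} holds.

Next lift $w$ by setting $w_n(t)=w(n+t)$ for $t\in[0,1]$, with $w_n=0$ for $n<0$. Each $w_n$ lies in $E$, because the input is constant during a period. Since $F$ is strictly proper, $w_n(1)=w_{n+1}(0)$ for all integers $n$. The $E$-valued Fourier series $v_\omega=\sum_nw_n\e^{-\jj n\omega}$ therefore satisfies $v_\omega(1)=\e^{\jj\omega}v_\omega(0)$ for almost every $\omega$. Apply \eqref{eq:bloch} to $v_\omega$ and integrate over $\omega$. Parseval's identity gives \eqref{eq:energy}. The matrix inequality is the case $w=\vc u^\top\vc\alpha$. \hfill$\square$

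\medskip
In particular, each eigenvalue of $\Phi$ is at least $1/\Gamma$ times the corresponding eigenvalue of $\Phi_\dd$. This complements the upper bound on the eigenvalues in~\cite{NHY}.

\subsection{Extremal Paths}
We call a real function $v$ on $[0,1]$ \emph{alternating} if $v(1)=-v(0)$. The steady-state response of $F\mathcal H_1$ to the input $(-1)^n$ equals $(-1)^nv_F(t-n)$ on $[n,n+1]$, where $v_F\in E(0,p_1,\dots,p_\nu)$ is alternating. The next lemma lets us prescribe this waveform.

\begin{lemma}
\label{lem:real}
Let $q_1,\dots,q_\nu\le0$, let $v\in E(0,q_1,\dots,q_\nu)$ be alternating, and let $\epsilon>0$. For all negative $p_i$ sufficiently close to the $q_i$, there is a real strictly proper $F$ of order $\nu$ with poles $p_i$ and $\max_{[0,1]}|v_F-v|<\epsilon$.
\end{lemma}
\noindent{\bf Proof:}
Solutions of a linear differential equation depend continuously on its coefficients. Hence $v$ is uniformly close to a real element of $E(0,p_1,\dots,p_\nu)$. Subtracting a small constant makes this element alternating.

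Fix the denominator $\prod_i(s-p_i)$. The real numerators of degree less than $\nu$ form a space of dimension $\nu$, as do the alternating elements. The linear map $F\mapsto v_F$ is injective: if $v_F=0$, then $F$ vanishes at every harmonic $\jj(2k+1)\pi$ of the square wave, so $F=0$. The map is therefore onto. An arbitrarily small change of the numerator removes any cancellation with the denominator. \hfill$\square$

\medskip
To obtain a noise of finite energy, take $x_\dd[n]=(-1)^n$ for $0\le n<M$ and zero afterwards, and interpolate linearly for $t\ge0$. On $[0,M]$ the signal $u$ differs from the steady state by an exponentially decaying transient. After time $M$ it decays exponentially. Both estimates are uniform in $M$. With $\vc s:=[1,-1,1,\dots]^\top\in\mathbb R^N$, it follows that as $M\to\infty$,
\begin{equation}
\frac{\Phi}{M}\to\|v_F\|^2\vc s\vc s^\top,\qquad
\frac{\Phi_\dd}{M}\to v_F(1)^2\vc s\vc s^\top,\qquad
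W\to\frac{v_F(1)^2}{\|v_F\|^2}.
\label{eq:limit}
\end{equation}

\begin{theorem}[Largest widening factor]
\label{thm:exact}
Under Assumption~\ref{as}, for every $N\ge1$ and $h>0$,
\[
C(\nu)=\max\Bigl\{\nu^2,\frac{(\nu+1)(\nu+2)}2\Bigr\}\quad(\nu\ne2),
\qquad 4\le C(2)\le6 .
\]
Moreover, for $\nu\ge4$ and every $\sigma>0$, the supremum of $W$ over noises and paths of order $\nu$ with total damping $\sigma$ lies between $\Gamma(\nu,\sigma)-5\nu-3$ and $\Gamma(\nu,\sigma)$.
\end{theorem}
\noindent{\bf Proof:}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, Lemma~\ref{lem:real} and \eqref{eq:limit} reduce the task to finding alternating functions with large $v(1)^2/\|v\|^2$. Let $P_k$ be the Legendre polynomials on $[0,1]$, with $P_k(1)=1$, $P_k(0)=(-1)^k$ and $\|P_k\|^2=1/(2k+1)$.

First let $\nu$ be odd. The polynomial
\[
v=\sum_{k\le\nu,\ k\text{ odd}}(2k+1)P_k
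\]
is alternating, and $v(1)=\|v\|^2=(\nu+1)(\nu+2)/2$. Taking all $q_i=0$ gives $C(\nu)\ge(\nu+1)(\nu+2)/2$.

Next let $\nu$ be arbitrary. Let $E_\sigma$ be spanned by $\e^{-\sigma t}$ and the polynomials of degree less than $\nu$. The polynomial $v_0=\sum_{k<\nu}(2k+1)P_k$ has $v_0(1)=\|v_0\|^2=\nu^2$. The function
\[
v(t)=v_0(t)-\frac{v_0(0)+v_0(1)}{1+\e^{-\sigma}}\,\e^{-\sigma t}
\]
is alternating and belongs to $E_\sigma$. Its ratio tends to $\nu^2$ as $\sigma\to\infty$, so $C(\nu)\ge\nu^2$. Since $\nu^2$ is the larger of the two numbers exactly when $\nu\ge4$, the first assertion follows.

Finally fix $\sigma>0$ and $\nu\ge4$. For $E_\sigma$, the polynomial $v_0$ shows that $k_1\ge\nu^2$. Then $\mathrm{(B}_{\nu+1})$ gives
\[
k_1-|a|\ge y_0:=\nu^2-3\nu-2>0 .
\]
By \eqref{eq:trace}, the real Gram matrix $K$ of $f,g$ satisfies $K\ge\operatorname{diag}(y_0+2\sigma,y_0)$. The least squared norm of an element with endpoint values $-1,1$ is
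\[
[-1,1]K^{-1}[-1,1]^\top\le1/H(y_0).
\]
By \eqref{eq:H}, $\Gamma=\nu+1+H(y)$ with $y\le\nu^2+\nu$. Since $0\le H'\le1$, we obtain $H(y_0)\ge\Gamma-5\nu-3$. The poles in Lemma~\ref{lem:real} can be chosen with sum $-\sigma$, which completes the proof. \hfill$\square$

\medskip
For large $\nu$, the theorem describes the whole effect of damping. If $\sigma/\nu^2\to\tau\in[0,\infty)$, the supremum is asymptotic to $\nu^2(1+2\tau)/(2+2\tau)$. In particular, bounded decay rates limit it to $(\frac12+o(1))\nu^2$, wherever the resonances lie.

\section{Approximation Method}
\label{sec:approx}
The method of \cite[Sec.~4]{NHY} treats the error as constant on intervals of length $h/L$, while it integrates $u$ exactly. For a signal $w$, let $w^L(t):=w(lh/L)$ on $[lh/L,(l+1)h/L)$. Applying this rule to the gradient of $J$ gives
\begin{equation}
\vc\alpha[n+1]=\vc\alpha[n]+\mu(\vc\beta_L-\Phi_L\vc\alpha[n]),
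\label{eq:approx}
\end{equation}
where
\[
\Phi_L:=\int_0^\infty\vc u(t)\vc u^L(t)^\top\dd t,\qquad
\vc\beta_L:=\int_0^\infty d^L(t)\vc u(t)\dd t .
\]
The matrix $\Phi_L$ need not be positive. Its quadratic form on one period is
\[
B_L(v):=\sum_{l=0}^{L-1}v(l/L)\int_{l/L}^{(l+1)/L}v(t)\dd t .
\]

\begin{lemma}
\label{lem:neg}
If $1\le L\le\max\{\nu-1,\nu^2/576\}$, there is an alternating polynomial $v$ of degree at most $\nu$ with $B_L(v)<0$.
\end{lemma}
\noindent{\bf Proof:} See Appendix~\ref{app:neg}. \hfill$\square$

\begin{theorem}[Fast-sampling ratio]
\label{thm:L}
Under Assumption~\ref{as}, the following hold for every $N$ and $h$.
\begin{enumerate}
\item If $L\ge(\nu+1)^2+3h\sum_i|p_i|$, then \eqref{eq:approx} converges to $\Phi_L^{-1}\vc\beta_L$ from every initial vector whenever $0<\mu\le1/\lmax(\Phi)$.
\item If $L\le\max\{\nu-1,\nu^2/576\}$, then for every $\epsilon>0$ there are a noise and a path of order $\nu$, with real poles in $(-\epsilon,0)$, such that $I-\mu\Phi_L$ has spectral radius greater than $1$ for every $\mu>0$.
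\end{enumerate}
\end{theorem}
\noindent{\bf Proof:}
(1) We bound $D$ on $E=E(0,p_1,\dots,p_\nu)$ by triangularization, in the manner of \cite[Sec.~12]{Erd}. In a suitable orthonormal basis, $D$ is the sum of $\operatorname{diag}(0,p_1,\dots,p_\nu)$ and a strictly triangular matrix $U$. By \eqref{eq:trace}, the Frobenius norm of $U$ satisfies
\[
2\|U\|_{\mathrm F}^2\le\|gg^*-ff^*\|_{\mathrm F}^2\le k_0^2+k_1^2\le2k_0^2 .
\]
Lemma~\ref{lem:kernel} then gives $\|D\|\le\max_i|p_i|+(\nu+1)^2+2\sigma\le L$.

Let $w=\vc u^\top\vc\alpha$. The Cauchy--Schwarz inequality on each short interval yields
\[
\|w-w^L\|_2^2\le\frac{\|w'\|_2^2}{2L^2}\le\frac12\|w\|_2^2 .
\]
Hence $2\vc\alpha^\top\Phi_L\vc\alpha\ge\|w^L\|_2^2+\frac12\|w\|_2^2$. Also $|\Phi_L\vc\alpha|^2\le\lmax(\Phi)\|w^L\|_2^2$. For the stated step sizes,
\[
|(I-\mu\Phi_L)\vc\alpha|^2\le|\vc\alpha|^2-\frac\mu2\,\vc\alpha^\top\Phi\vc\alpha .
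\]
Since $\Phi>0$, the iteration is a strict contraction.

(2) The form $B_L$ is continuous in the uniform norm. Lemmas~\ref{lem:real} and~\ref{lem:neg} therefore give a path with the required poles and $B_L(v_F)<0$. For the noises used in \eqref{eq:limit}, the same transient estimates give $\Phi_L/M\to B_L(v_F)\vc s\vc s^\top$. For large $M$ the trace of $\Phi_L$ is negative, so some eigenvalue $\lambda$ has $\re\lambda<0$. Then $|1-\mu\lambda|>1$ for all $\mu>0$. \hfill$\square$

\medskip
Thus, for paths with $h|p_i|$ bounded by a fixed positive constant and with unrestricted zeros, the least ratio $L$ that guarantees a stable step size has order $\nu^2$.

\section{Examples}
\label{sec:ex}
We take $h=1$ and use the long alternating bursts of \eqref{eq:limit}.

For $F(s)=p/(s+p)$ with $p>0$, the waveform is $v_F(t)=1-2\e^{-pt}/(1+\e^{-p})$. Hence
\[
W\to\frac{\tanh^2(p/2)}{1-(2/p)\tanh(p/2)} .
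\]
This limit tends to $C(1)=3$ as $p\to0$.

For order three, take
\[
F(s)=\frac{3s^2+28}{(s+\epsilon)^3}.
\]
This path has a notch at about $3.06$ rad/sec, just below the Nyquist frequency. As $\epsilon\to0$, its waveform tends to $(7y^3-3y)/12$, where $y=2t-1$. The endpoint value is $1/3$ and the squared norm is $1/90$. The widening factor therefore approaches $C(3)=10$.

No widening is guaranteed in general. For every $\nu\ge2$, Lemma~\ref{lem:real} applies to $v(t)=t(1-t)$ and gives paths for which $W$ is arbitrarily small.

\section{Conclusion}
\label{sec:conc}
For real, stable, strictly proper rational paths of each order $\nu\ne2$, we have found the supremum of the factor by which the continuous-time cost widens the step-size range of steepest descent. We have also shown that the approximated gradient needs a quadratic fast-sampling ratio in the worst case, even for slow poles. Three questions are left open: the value of $C(2)$, the best coefficient of $\nu^2$ in Theorem~\ref{thm:L}, and the corresponding limits for the LMS-type recursion.

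\appendix
\section{Proof of Lemma~\ref{lem:kernel}}
\label{app:kernel}
We prove both assertions by induction on $r$. For $r=0$ all quantities vanish. The first step varies the length of the interval, through an identity familiar from Krein systems~\cite{DenK}. The second varies the exponents, and its identities were suggested by the deformation equations of~\cite{JMMS}. Everything needed is derived below.

\subsection*{Preliminaries}
Define $k_0,k_1,a$ on $[0,T]$ as on $[0,1]$. Let $\vc b(t)$ be a column of basis functions of $E$, and let $G=\int_0^T\vc b\vc b^*\dd t$. Then
\[
k_0=\vc b(0)^*G^{-1}\vc b(0),\qquad a=\vc b(0)^*G^{-1}\vc b(T).
\]
Choosing the basis with unit initial data shows that these quantities are smooth in $T$ and in the exponents, even where exponents coincide. Since $G'=\vc b(T)\vc b(T)^*$ and $k_0-k_1=2\sigma$ for every $T$,
\begin{equation}
\frac{\dd k_1}{\dd T}=\frac{\dd k_0}{\dd T}=-|a|^2 .
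\label{eq:dT}
\end{equation}

Deleting one exponent $z_i$ gives a subspace $\widetilde E$ of codimension one, whose quantities we mark with a tilde. Let $\psi\in E$ be a unit vector orthogonal to $\widetilde E$. Expanding in an orthonormal basis, and using \eqref{eq:trace} for both spaces, we get
\begin{equation}
\begin{gathered}
k_1=\tilde k_1+|\psi(T)|^2,\qquad
a=\tilde a+\overline{\psi(0)}\psi(T),\\
|\psi(0)|^2=|\psi(T)|^2+2\sigma_i .
\end{gathered}
\label{eq:del}
\end{equation}

\subsection*{Step 1: $\mathrm{(A}_{r-1})$ and $\mathrm{(B}_{r-1})$ imply $\mathrm{(A}_r)$}
Delete $z_r$, and put $X_l(T):=\sum_{i\le l}\chi_{(2i-1)/T}(\sigma_i)$. After rescaling to $[0,T]$, the induction hypotheses read
\[
s:=X_{r-1}(T)-\tilde k_1\ge0,\qquad |\tilde a|\le\frac{r-1}T+s .
\]
Let $\Delta(T):=k_1-X_r(T)$, and consider a $T$ with $\Delta(T)>0$. By \eqref{eq:del},
\[
|\psi(T)|^2=\chi_{(2r-1)/T}(\sigma_r)+\Delta+s .
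\]
The function $y\mapsto\sqrt{y(y+2\sigma_r)}$ has derivative at least $1$ for $y>0$. Hence
\[
|\psi(0)\psi(T)|\ge\frac{2r-1}T+\Delta+s,
\qquad\text{and so}\qquad |a|\ge\frac rT+\Delta .
\]
Direct differentiation gives $-X_r'(T)\le r^2/T^2$. By \eqref{eq:dT},
\[
\Delta'\le-\frac{2r}T\Delta-\Delta^2\qquad\text{wherever }\Delta>0 .
\]
Suppose $\Delta(1)>0$. Since $\Delta$ decreases wherever it is positive, it is positive on all of $(0,1]$. There we have $(T^{-2r}/\Delta)'\ge T^{-2r}$. Thus $1/\Delta(1)\ge\int_{T_0}^1T^{-2r}\dd T$ for every $T_0\in(0,1)$, which is impossible.

\subsection*{Step 2: $\mathrm{(A}_r)$ and $\mathrm{(B}_{r-1})$ imply $\mathrm{(B}_r)$}
Now $T=1$. Let $\Pi$ be the orthogonal projection onto $E$. For each distinct exponent $\zeta$, of multiplicity $m=m_\zeta$, let $c_\zeta(v)$ be the coefficient of $t^{m-1}\e^{\zeta t}$ in $v\in E$. Put $\rho_\zeta:=(I-\Pi)(t^m\e^{\zeta t})$. Then
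\begin{equation}
tv-\Pi(tv)=\sum_\zeta c_\zeta(v)\rho_\zeta,\qquad v\in E .
\label{eq:res}
\end{equation}
For a given $\zeta$, abbreviate $c_0=c_\zeta(f)$, $c_1=c_\zeta(g)$ and $\rho=\rho_\zeta$.

\medskip
\emph{A formula for $a$.}
The function $(D-\zeta)\rho$ lies in $E$. Its coefficient $c_\zeta$ equals $m$, because $c_\zeta\circ(D-\zeta)$ vanishes on $E$. Since $\rho\perp E$, integration by parts gives $(D-\zeta)\rho=\rho(1)g-\rho(0)f$. Therefore
\begin{equation}
c_1\rho(1)-c_0\rho(0)=m .
\label{eq:m}
\end{equation}
Evaluate \eqref{eq:res} for $v=f$ at $t=1$ and for $v=g$ at $t=0$. This gives
\[
a-\langle tf,g\rangle=\sum_\zeta c_0\rho(1),\qquad
-\langle tg,f\rangle=\sum_\zeta c_1\rho(0).
\]
Subtract, take real parts, and use \eqref{eq:m} with $\sum_\zeta m_\zeta=r$. We obtain
\begin{equation}
\re a-r=\re\sum_\zeta(c_0-c_1)\bigl(\rho(0)+\rho(1)\bigr).
\label{eq:a}
\end{equation}

\emph{Variation of an exponent.}
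Move all $m$ copies of $\zeta$ to $\zeta+\epsilon$. This multiplies the $\zeta$-component of each $v\in E$ by $\e^{\epsilon t}$. To first order, the change orthogonal to $E$ is $\epsilon c_\zeta(v)\rho$. So if $\{\phi_i\}$ is an orthonormal basis of $E$, the new space has an orthonormal basis $\phi_i+\epsilon c_\zeta(\phi_i)\rho+O(|\epsilon|^2)$, uniformly on $[0,1]$. The first-order changes of $k_1=\sum_i|\phi_i(1)|^2$ and $a=\sum_i\overline{\phi_i(0)}\phi_i(1)$ are
\[
2\re\bigl(\epsilon c_1\rho(1)\bigr)\qquad\text{and}\qquad
\epsilon c_0\rho(1)+\overline{\epsilon c_1\rho(0)} .
\]
By \eqref{eq:m}, the first-order change of $k_1+\re a$ is
\begin{equation}
\re\bigl(\epsilon(m+V_\zeta)\bigr),\qquad
V_\zeta:=(c_0+c_1)\bigl(\rho(0)+\rho(1)\bigr).
\label{eq:var}
\end{equation}

\emph{A penalized maximum.}
Adding $\jj\omega$ to all exponents multiplies $a$ by $\e^{\jj\omega}$ and preserves $k_1$ and $X_r$. It therefore suffices to prove
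\[
R:=k_1+\re a-X_r-r\le0 .
\]
Suppose that $R=2\eta>0$ at some point. By $\mathrm{(A}_r)$, everywhere on the set $\{\re z_i\le0\}$ we have
\begin{equation}
R\le\re a-r\le\sqrt{k_0k_1}\le r\sqrt{r^2+2\sigma}.
\label{eq:R}
\end{equation}
Hence for $\delta>0$ the function $R-\delta\sum_i\sqrt{1+|z_i|^2}$ attains a maximum on this set. For small $\delta$ we have $R\ge\eta$ at a maximizer. We work at such a point.

Fix $\zeta$ and delete one copy of it, keeping the other exponents in order. Since $\chi_b$ is positive and increases with $b$, the hypothesis $\mathrm{(B}_{r-1})$ gives $\tilde k_1+\re\tilde a\le X_r+r-1$. As $R>0$, \eqref{eq:del} implies
\[
\re\Bigl(\overline{(\psi(0)+\psi(1))}\,\psi(1)\Bigr)>1 .
\]
Thus $\psi(0)+\psi(1)\ne0$, and
\[
\frac{|\psi(1)|}{|\psi(0)+\psi(1)|}\le|\psi(1)|^2\le k_1\le r^2 .
\]
The nonzero functional $c_\zeta$ vanishes on $\widetilde E$, so $(c_0,c_1)$ is a nonzero multiple of $(\overline{\psi(0)},\overline{\psi(1)})$. The number $Z_\zeta:=(c_0-c_1)/(c_0+c_1)$ is therefore well defined, and
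\begin{equation}
|Z_\zeta|\le1+2r^2,\qquad
\re Z_\zeta=\frac{-2\re\zeta}{|\psi(0)+\psi(1)|^2}\ge0 .
\label{eq:Z}
\end{equation}

We now use maximality in \eqref{eq:var}. Imaginary $\epsilon$ of either sign is allowed and leaves $X_r$ unchanged, so $|\im V_\zeta|\le m\delta$. If $\re\zeta<0$, small positive $\epsilon$ is also allowed. It increases $X_r$ by at most $m\epsilon$, because $|\chi_b'|\le1$, so $\re V_\zeta\le m\delta$. If $\re\zeta=0$, then $\re Z_\zeta=0$. In both cases \eqref{eq:Z} yields
\[
\re(Z_\zeta V_\zeta)\le2(1+2r^2)m\delta .
\]
Finally, \eqref{eq:R} and \eqref{eq:a} give
\[
\eta\le\re a-r=\sum_\zeta\re(Z_\zeta V_\zeta)\le2r(1+2r^2)\delta .
\]
This is false for small $\delta$, and the induction is complete.

\section{Proof of Lemma~\ref{lem:neg}}
\label{app:neg}
First suppose $L\le\nu-1$. Let $v_0$ be the polynomial of degree at most $L$ with $v_0(0)=1$, $v_0(1)=-1$ and $v_0(l/L)=0$ for $0<l<L$. Put $v_1(t)=\prod_{l=0}^L(t-l/L)$. For real $c$, the polynomial $v=v_0+cv_1$ is alternating and $B_L(v)=\int_0^{1/L}v\,\dd t$. Since $v_1$ has constant sign on $(0,1/L)$, some $c$ makes this negative.

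Otherwise $2\le L\le\nu^2/576$. Put $m=\lfloor\nu/3\rfloor+1$, so that $m^2/L\ge64$. The Fej\'er kernel defines a polynomial $Q$ of degree $m-1$ by
\[
Q(\sin^2\theta)=\Bigl(\frac{\sin m\theta}{m\sin\theta}\Bigr)^2
=\frac1{m^2}\sum_{|k|<m}(m-|k|)\cos2k\theta .
\]
On $[0,1]$ we have $Q(0)=1$ and $0\le Q(t)\le\min\{1,(m^2t)^{-1}\}$, and $Q$ has a zero. Also $\cos2k\theta=T_{|k|}(1-2t)$ for $t=\sin^2\theta$, and the Chebyshev polynomials satisfy $|T_k'|\le k^2$ on $[-1,1]$. Summing gives $|Q'|\le m^2/3$. Hence
\[
\int_0^1Q^2\dd t\le\frac2{m^2},\qquad
\int_0^1Q^2(1-Q)\dd t\ge\frac3{m^2}\int_0^1y^2(1-y)\dd y=\frac1{4m^2}.
\]
The polynomial $w:=Q^2(Q-\frac{15}{16})$ thus satisfies $w(0)=1/16$, $|w|\le Q^2$ and $\int_0^1w\,\dd t\le-1/(8m^2)$.

Let $v(t):=w(t)-w(1-t)$. It is alternating, has degree at most $3(m-1)\le\nu$, and satisfies $v(0)\ge1/16-m^{-4}\ge1/17$. Since $\int_{1/L}^1|w|\dd t\le L/m^4$,
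\[
\int_0^{1/L}v\,\dd t\le-\frac1{8m^2}+\frac{2L}{m^4}\le-\frac3{32m^2}.
\]
For $0<l<L$ we have $|v(l/L)|\le2(L/m^2)^2\le1/2048$. Moreover $\int_0^1|v|\dd t\le4/m^2$. It follows that
\[
m^2B_L(v)\le-\frac3{544}+\frac1{512}<0 .
\]

\end{document}
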